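\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{{\mathbb F}_2}
\newcommand{\E}{{\mathbb E}}
\newcommand{\clE}{{\cal E}}
\newenvironment{pf}[1][Proof]%
{\par\medskip\noindent{\sc #1. }}{\hfill$\Box$\par\medbreak}

\begin{document}

\title{The Cost of Linear Constraints\\
in Finite de Finetti Theorems for Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite de Finetti theorem is proved for exchangeable $d$-dimensional
arrays on $n$ indices, with values in a finite alphabet $A$, that satisfy
the linear constraints of no signalling with respect to i.i.d.\ inputs.
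The subarray on $k$ indices is within relative entropy
$3dk^{d+1}(n-k)^{-1/2^{d-1}}\log|A|$ of an Aldous--Hoover array that obeys
the same constraints. A matching construction shows that, for fixed $k>d$
and a sufficiently small fixed error, the number of indices required is of
order exactly $(\log|A|)^{2^{d-1}}$. Without the constraints it does not
depend on $A$ at all. The same construction shows that, under the exponential
time hypothesis, $2^d$ is the optimal exponent of $\log N$ in the logarithm of
the time needed to approximate the value of a game of size $N$ in which each
player sees up to $d$ out of $d+1$ independent questions.
\end{abstract}

\section{Introduction: The Aldous--Hoover theorem}

Fix $d\geq1$, write $[n]=\{1,\ldots,n\}$, and let $\clE(I)$ be the
collection of nonempty subsets of $I$ with at most $d$ elements.
A {\em $d$-array} on $I$ is a family of random variables
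$X=(X_e\,;\,e\in\clE(I))$, which here always take values in a finite
alphabet $A$. It is {\em exchangeable} if $(X_{\pi(e)})$ has the same
law as $X$ for each permutation $\pi$ of $I$. The case $d=1$ is that of
exchangeable sequences, and $d=2$ corresponds to random graphs with
coloured vertices and edges.

For arrays, the role of de Finetti's theorem is played by the following
result~\cite{aldous,hoover}; see also~\cite{austin,kallenberg}.
A function whose arguments are indexed by the elements and the subsets of
$[j]$ is called {\em symmetric} if permuting $[j]$ leaves it unchanged.
Such a function can be applied to variables indexed by any $j$-element set.

\begin{theorem}[Aldous--Hoover representation]
A $d$-array on the positive integers is exchangeable if and only if it has
the same law as the array,
\begin{equation}
X_e=f_{|e|}\big((\xi_s)_{s\subset e}\big),
\label{eq:AH}
\end{equation}
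for some symmetric measurable functions $f_1,\ldots,f_d$, where the $\xi_s$
are independent and uniform on~$[0,1]$.
\end{theorem}

An exchangeable array on $[n]$ need not have this form, but its restriction
to $[k]$ nearly does when $k^2\ll n$. The argument is that of Diaconis and
Freedman~\cite{DF}: Let $\xi_\emptyset$ encode the whole array and let each
$\xi_{\{i\}}$ select one of the $n$ indices at random. If $P$ is the law of
the subarray on $[k]$, the resulting law $M$ satisfies
$M\geq(1-\binom k2/n)P$. So, whenever $\binom k2<n$,
\begin{equation}
D(P\|M)\leq-\log\Big(1-\frac{k(k-1)}{2n}\Big),
\label{eq:urn}
\end{equation}
where $D$ is the relative entropy and logarithms are natural. For sequences,
(\ref{eq:urn}) appears in~\cite{SAY,GJK}. Neither the alphabet nor the
dimension plays any part in it.

\subsection{Linear constraints and the alphabet size}

In applications to optimisation and to nonlocal games, the given law
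satisfies linear constraints, and each component of the approximating
mixture is required to satisfy them too~\cite{BH,BBFS,ZKSP}. The sampling
argument does not achieve this. We study the basic family of such
constraints, the one considered by Brand\~ao and Harrow~\cite{BH}.

Suppose each index $i$ carries an {\em input} $U_i$, and that the inputs are
independent and identically distributed (i.i.d.) with a given law $\nu$ on a
finite set $B$. For $I\subset[n]$, write $U_I=(U_i)_{i\in I}$ and,
$$W_I=\big(U_I,(X_e)_{e\in\clE(I)}\big).$$
From now on, exchangeability refers to the inputs and the entries jointly.
The array is {\em non-signalling} if,
\begin{equation}
W_I\ \mbox{is independent of}\ U_{[n]\setminus I},
\quad\mbox{for every}\ I\subset[n].
\label{eq:NS}
\end{equation}
Since $\nu$ is fixed, these are linear equations in the law of $W_{[n]}$.
The corresponding form of~(\ref{eq:AH}) is,
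\begin{equation}
X_e=f_{|e|}\big(U_e,(\xi_s)_{s\subset e}\big),
\label{eq:local}
\end{equation}
where the $f_j$ are symmetric and the $\xi_s$ are independent of the inputs.
We write $M_{k,f}$ for the law of $W_{[k]}$ under~(\ref{eq:local}), and call
it a {\em local law}. For $d=1$, the local laws are the mixtures of those
product laws $Q^k$ for which $Q$ has input marginal $\nu$.

For $d=1$, the information-theoretic argument of~\cite{BH}, in the form
developed by Berta, Gavalakis and Kontoyiannis~\cite{BGK}, gives a local
law with,
\begin{equation}
D\big(P_{W_{[k]}}\big\|M_{k,f}\big)\leq\frac{k(k-1)}{2(n-k+1)}\log|A|,
\quad 1\leq k<n.
\label{eq:BGK}
\end{equation}
To see this, apply~\cite[Theorem~2.1]{BGK} to the pairs $(U_i,X_i)$.
The components of the mixture constructed there are conditional laws of one
pair given some others. By~(\ref{eq:NS}) they have input marginal $\nu$, and
the $i$th mutual information in that theorem is at most $(i-1)\log|A|$.

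So $n\gg\log|A|$ suffices for sequences. It is argued in~\cite{BGK} that
any method which respects linear constraints will likely have to pay this
logarithm, because of the conditional hardness result
of Aaronson, Impagliazzo and Moshkovitz~\cite{AIM} for free games. Related
unconditional evidence comes from the integrality gaps of Manurangsi and
Raghavendra~\cite{MR}. For $d\geq2$, finite forms of the Aldous--Hoover theorem
that do not rest on sampling were obtained by Dodos, Tyros and
Valettas~\cite{DTV}. They assume a weaker symmetry, have no constraints,
and require $n$ to be an iterated exponential in $|A|$. We know of no earlier
bound in either direction under~(\ref{eq:NS}).

\subsection{The threshold in every dimension}

We determine how large $n$ must be in terms of the alphabet, for each $d$.
Theorem~\ref{thm:upper} states that every exchangeable non-signalling
$d$-array on $[n]$ admits, for $d\leq k<n$, a local law with:
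$$D\big(P_{W_{[k]}}\big\|M_{k,f}\big)
\leq\frac{3d\,k^{d+1}}{(n-k)^{1/2^{d-1}}}\log|A|.$$
The proof removes one dimension at a time, and it loses a square root with each
dimension after the first. Our main result, Theorem~\ref{thm:lower}, is that
all of these losses are real. For fixed $k>d$ and a sufficiently small fixed
error, the number of indices needed in the worst case is of order,
$$\log|A|,\quad(\log|A|)^2,\quad(\log|A|)^4,\quad(\log|A|)^8,\quad\ldots,$$
in dimensions $d=1,2,3,4,\ldots$. No complexity-theoretic assumption is used.

There are two further results. Proposition~\ref{prop:const} shows that
even the constant in~(\ref{eq:BGK}) is asymptotically exact, provided
$k=o(n)$, $\log n=o(\log|A|)$ and $|A|\leq2^n$.
Theorem~\ref{thm:games} extends both the algorithm and the hardness result
of~\cite{AIM} to games in which the players see overlapping sets of questions.
For $d\geq 2$, we do not claim that the dependence on $k$ or on the error
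is optimal, and the best rate in $n$ for a fixed alphabet is left open.

Several of the ingredients are known. The upper bound combines the chain rule
argument of~\cite{BH,BGK} with conditioning on auxiliary indices, as in the
proofs of the Aldous--Hoover theorem and in~\cite{DTV}. The lower bound starts
from a network of Popescu--Rohrlich boxes~\cite{PR}. It then repeatedly trades
one dimension for a square root in the length of the entries, using a
row-against-column test of the kind found in the Merlin--Arthur protocol of
Aaronson and Wigderson~\cite{AW}. Applying such a test to its own messages
is in the spirit of proof composition~\cite{AS}, and it is made possible
here by self-correction~\cite{BLR}.

\section{Finite de Finetti theorems for non-signalling arrays}

\subsection{A general upper bound}

\begin{theorem}[Finite Aldous--Hoover theorem without signalling]
\label{thm:upper}
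Let $X$ be an exchangeable non-signalling $d$-array on $[n]$ with values
in~$A$. For every $d\leq k\leq n-1$ there is a local law $M_{k,f}$ such that:
$$D\big(P_{W_{[k]}}\big\|M_{k,f}\big)
\leq\frac{3d\,k^{d+1}}{(n-k)^{1/2^{d-1}}}\log|A|.$$
\end{theorem}

The bound does not depend on the input alphabet. The induction in its proof
runs over a slightly larger class. An array {\em of rank $j$} on $[n]$ has an
entry $Y_e$ for every $e\subset[n]$ with $|e|\leq j$, including
$e=\emptyset$, and $Y_e$ takes values in a finite alphabet $A_{|e|}$. We put
$L_i=\log|A_i|$ and $W_I=(U_I,(Y_e)_{e\subset I})$. Exchangeability,
condition~(\ref{eq:NS}) and local laws are defined as before, with
$Y_\emptyset=f_0(\xi_\emptyset)$ under a local law. Such an array is called
{\em $\epsilon$-local} if $D(P_{W_{[k]}}\|M)\leq\epsilon$ for some local
law~$M$.

\begin{lemma}
\label{lem:reduce}
Let $Y$ be an exchangeable non-signalling array of rank $j$ on $[n]$, where
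$1\leq j\leq k$, and let $b$ be a real number with $0<b\leq n-k$. There exist
an integer $0\leq r\leq b$ and an exchangeable non-signalling array $Y'$ of
rank $j-1$ on $[n-r]$, whose alphabets satisfy,
\begin{equation}
L_i'\leq\sum_{s=0}^{j-i}\frac{b^s}{s!}L_{i+s},\quad 1\leq i\leq j-1,
\label{eq:sizes}
\end{equation}
with the following property: If $Y'$ is $\epsilon$-local, then $Y$ is
$\big(\epsilon+k\binom kjL_j/b\big)$-local.
\end{lemma}

\begin{pf}
For $x\subset I\subset[n]$ with $|x|=j$, consider the conditional entropy of
$Y_x$ given all the other components of $W_I$. By exchangeability it depends
only on $|I|$; call it $g(|I|)$. The function $g$ is nonincreasing on
$\{j,\ldots,n\}$ and takes values in $[0,L_j]$. As $r$ runs over the multiples
of $k$ in $[0,b]$, the intervals $[j+r,k+r]$ are disjoint and lie in $[j,n]$,
and there are at least $b/k$ of them. So for one such~$r$,
\begin{equation}
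g(j+r)-g(k+r)\leq kL_j/b.
\label{eq:gap}
\end{equation}
Let $R=\{n-r+1,\ldots,n\}$, and define,
$$Y_e'=\big(Y_{e\cup s}\,;\,s\subset R,\ |e\cup s|\leq j\big),
\quad e\subset[n-r],\ |e|\leq j-1,$$
with $U_R$ appended to $Y'_\emptyset$. This array is exchangeable and
satisfies~(\ref{eq:sizes}). It is non-signalling because the corresponding
vector $W_I'$ is a function of $W_{I\cup R}$.

From now on $x$ ranges over the $j$-element subsets of $[k]$, and ${\bf Y}$
is the vector of all the $Y_x$. Note that $W'_x$ consists of all components of
$W_{x\cup R}$ except $Y_x$, and that $W'_{[k]}$ consists of all components of
$W_{[k]\cup R}$ except ${\bf Y}$. Let $K(\cdot|W'_x)$ be the conditional law
of $Y_x$ given $W'_x$, taken to be uniform at values of probability zero.
By exchangeability, $K$ does not depend on $x$ and is invariant under
permutations of~$x$.

Suppose $M'$ is a local law with $D(P_{W'_{[k]}}\|M')\leq\epsilon$. Let
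$\tilde M$ be the law of $(W'_{[k]},{\bf Y})$ obtained by drawing $W'_{[k]}$
from $M'$, and then drawing the $Y_x$ independently from $K(\cdot|W'_x)$.
By the chain rule,
$$D\big(P_{W'_{[k]},{\bf Y}}\big\|\tilde M\big)
=D\big(P_{W'_{[k]}}\big\|M'\big)
+\sum_xH(Y_x|W'_x)-H\big({\bf Y}\big|W'_{[k]}\big).$$
Each $H(Y_x|W'_x)$ equals $g(j+r)$. Also, since conditioning reduces entropy,
$$H\big({\bf Y}\big|W'_{[k]}\big)
\geq\sum_xH\big(Y_x\big|W'_{[k]},(Y_{x'})_{x'\neq x}\big)
=\binom kj g(k+r).$$
Hence, by~(\ref{eq:gap}), the relative entropy above is at most
$\epsilon+k\binom kjL_j/b$.

Now $W_{[k]}$ is a subvector of $(W'_{[k]},{\bf Y})$, so by data processing
it only remains to check that its law under $\tilde M$ is local. For $|e|<j$,
the entry $Y_e$ is a fixed component of $Y'_e$. The variables $\xi_x$ are not
used by $M'$, so $Y_x$ can be generated by applying the quantile function of
$K(\cdot|W'_x)$ to $\xi_x$. By the invariance of $K$, this is a symmetric
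function of $U_x$ and $(\xi_s)_{s\subset x}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:upper}]
Put $\beta=(n-k)^{1/2^{d-1}}\geq1$, and view $X$ as an array of rank $d$ with
a constant entry at $\emptyset$. We apply Lemma~\ref{lem:reduce} successively
for $j=d,d-1,\ldots,1$, with,
$$b=b_j=\beta^{2^{d-j}}/d.$$
This is allowed because $b_1+\cdots+b_d\leq n-k$. We claim that the array of
rank $j$ satisfies,
\begin{equation}
L_i\leq\exp\Big(\frac{d-j}{d}\Big)\,\beta^{2^{d-i}-1}\log|A|,
\quad1\leq i\leq j.
\label{eq:invariant}
\end{equation}
This is clear for $j=d$. For integers $0\leq s\leq t$ we have
$s+2^{t-s}\leq2^t$, and therefore,
$$s2^{d-j}+2^{d-i-s}\leq2^{d-i},\quad0\leq s\leq j-i.$$
So, when~(\ref{eq:invariant}) is substituted into~(\ref{eq:sizes}), the $s$th
term is at most $d^{-s}/s!$ times the right-hand side
of~(\ref{eq:invariant}). Summing over $s$ proves the claim for $j-1$.

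By~(\ref{eq:invariant}) with $i=j$, the step at rank $j$ adds at most
$3dk\binom kj\beta^{-1}\log|A|$ to the error. The final array has rank zero.
Its only entry is independent of the inputs by~(\ref{eq:NS}), so it is
$0$-local. The result follows since $\sum_{j=1}^d\binom kj\leq k^d$.
\end{pf}

\subsection{The exact constant for sequences}

\begin{proposition}[Sharpness for sequences]
\label{prop:const}
Suppose $2\leq k\leq n-1$ and $4n\leq|A|\leq2^n$. There is an exchangeable
non-signalling sequence of length $n$, with values in $A$ and with uniform
inputs on some finite set, such that every local law satisfies:
$$D\big(P_{W_{[k]}}\big\|M_{k,f}\big)
\geq\frac{k(k-1)}{2(n-1)}\log\frac{|A|}{4n}.$$
\end{proposition}

The ratio of this bound to~(\ref{eq:BGK}) tends to one when $k=o(n)$ and
$\log n=o(\log|A|)$.

The example behind it is also our starting point in higher dimensions.
Take an $r$-regular simple graph on a set $S$ of $n$ {\em tags}, and write
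$\sim$ for adjacency. A {\em letter} is a pair $(\sigma,y)$, where
$\sigma\in S$ and $y$ is a function from the neighbours of $\sigma$ to the
two-element field $\F$. There are $n2^r$ letters. The inputs are uniform on
$\F^w$. To two indices $i,j$ with letters $(\sigma_i,y_i)$, $(\sigma_j,y_j)$
and $\sigma_i\sim\sigma_j$, we attach the sign,
$$\chi_{ij}=(-1)^{y_i(\sigma_j)+y_j(\sigma_i)+\langle U_i,U_j\rangle},$$
where $\langle\cdot,\cdot\rangle$ is the dot product over $\F$. Finally, let:
$$Z_k={\bf 1}\{\sigma_1,\ldots,\sigma_k\ \mbox{are distinct}\}
\prod_{i<j\leq k:\ \sigma_i\sim\sigma_j}(1+\chi_{ij}).$$

\begin{lemma}
\label{lem:boxes}
$(i)$ There is an exchangeable non-signalling sequence of $n$ letters whose
tags form a uniformly random ordering of $S$, and for which $\chi_{ij}=1$
whenever $\sigma_i\sim\sigma_j$.

$(ii)$ If each letter is a function of its own input and of a common random
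variable that is independent of the inputs, then
$\E Z_k\leq1+n^k2^{\binom k2-w/2}$.
\end{lemma}

\begin{pf}
$(i)$ Order the tags at random, independently of the inputs. Then,
independently for each pair with $\sigma_i\sim\sigma_j$, choose
$(y_i(\sigma_j),y_j(\sigma_i))$ uniformly from the two pairs of bits with sum
$\langle U_i,U_j\rangle$. The result is exchangeable. Fix $I$, and condition
on all inputs and tags. The bits $y_i(\tau)$ with $i\in I$ and
$\tau\notin\{\sigma_j\,;\,j\in I\}$ are i.i.d.\ and uniform. The remaining bits
held by $I$ are independent of these, and their law is determined by the
inputs and tags in $I$. So the conditional law of the letters in $I$ given all
the inputs depends only on $U_I$, which is~(\ref{eq:NS}).

$(ii)$ Fix the common random variable, and expand,
$$Z_k=\sum_{s}\sum_{F}{\bf 1}\{(\sigma_1,\ldots,\sigma_k)=s\}
\prod_{\{i,j\}\in F}\chi_{ij},$$
where $s$ runs over the $k$-tuples of distinct tags and $F$ over the sets of
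pairs $\{i,j\}$ with $s_i\sim s_j$. The terms with $F=\emptyset$ sum to at
most one. In any other term, pick $\{i,j\}\in F$ and fix all inputs except
$U_i$ and $U_j$. The term then has the form
$\phi(U_i)\psi(U_j)(-1)^{\langle U_i,U_j\rangle}$ with $|\phi|,|\psi|\leq1$.
The matrix $((-1)^{\langle u,u'\rangle})$ has operator norm $2^{w/2}$, so
the term has expectation at most $2^{-w/2}$. There are at most
$n^k2^{\binom k2}$ terms.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:const}]
Let $r$ be the largest even integer with $n2^r\leq|A|$. Then
$2\leq r\leq n-1$, so there is an $r$-regular circulant graph on $n$ tags.
Embed the letters in $A$, and read any unused element of $A$ as some fixed
letter. Let $P$ be the law of $W_{[k]}$ for the sequence in
Lemma~\ref{lem:boxes}$(i)$. Under $P$, the variable $\log_2Z_k$ counts the
adjacent pairs among the $k$ tags, so its mean is $\binom k2r/(n-1)$. For any
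local law $M$, Jensen's inequality and Lemma~\ref{lem:boxes}$(ii)$ give,
$$D(P\|M)\geq\E_P\log Z_k-\log\E_MZ_k
\geq\binom k2\frac{r\log2}{n-1}-n^k2^{\binom k2-w/2}.$$
Since $2^r>|A|/(4n)$, it suffices to take $w$ large.
\end{pf}

\subsection{A matching lower bound in every dimension}

\begin{theorem}[Necessity of the exponent $2^{d-1}$]
\label{thm:lower}
For every $d\geq1$ there are constants $c_d,\delta_d>0$ with the following
property. If,
$$d+1\leq n\leq c_d(\log|A|)^{2^{d-1}},$$
then there is an exchangeable non-signalling $d$-array on $[n]$, with values
in $A$ and with uniform inputs on a set of size at most $|A|$, such that,
for every $d+1\leq k\leq n$ and every local law:
$$D\big(P_{W_{[k]}}\big\|M_{k,f}\big)
\geq\delta_d\Big\lfloor\frac k{d+1}\Big\rfloor.$$
Moreover, the total variation distance between these two laws is at least
$1-(1-\delta_d)^{\lfloor k/(d+1)\rfloor}$.
\end{theorem}

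The idea is easiest to see for $d=2$. Take the complete graph in
Lemma~\ref{lem:boxes}, and arrange the bits of $y_i$ in a
$\sqrt n\times\sqrt n$ matrix. The entry at $\{i,j\}$ displays the row of
$y_i$ that contains $y_i(\sigma_j)$. The entry at $\{i,l\}$ displays a linear
combination of the columns of $y_i$, with coefficients taken from the input
of $l$. The two must agree where they cross. In a local model the entry at
$\{i,j\}$ does not know the input of $l$, so this test ties its row to a
matrix that does not depend on the input of~$j$. Thus entries of
$O(\sqrt n)$ bits certify the same correlations as letters of $n$ bits.
The next definitions are chosen so that this step can be repeated.

Fix $\ell\geq1$ and let $V=\F^\ell$. An {\em oracle game} $G$ of dimension
$j\geq0$ and order $m$, with $p$ oracles and $q\geq1$ queries, is played as
follows.
\begin{itemize}
\item Questions $U_1,\ldots,U_{j+1}$ are drawn independently and uniformly
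from a finite set $B$.
\item For each $i\in[j+1]$, a player who sees only $U_i$ returns a tag
$\sigma_i$ from a finite set $S$.
\item For each $j$-element set $e\subset[j+1]$, a player who sees only $U_e$
returns $p$ arbitrary functions $y_{e,1},\ldots,y_{e,p}:V^m\to\F$.
\item The referee has a fixed list of pairs $(e_\alpha,\rho_\alpha)$,
$\alpha\in[q]$. From the questions and tags it computes points
$v_\alpha\in V^m$, and it reads the bits $y_{e_\alpha,\rho_\alpha}(v_\alpha)$.
It accepts or rejects as a function of the questions, the tags and these bits.
\end{itemize}
Let $\delta(G)$ be the smallest rejection probability over all strategies.
By averaging, it does not change if the players share randomness that is
independent of the questions.

A {\em solution} of $G$ on $[n]$ consists of i.i.d.\ uniform inputs
$U_i\in B$, random tags $\sigma_i$ for $i\in[n]$, and random {\em multilinear}
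forms $y_{t,1},\ldots,y_{t,p}:V^m\to\F$ for every ordered $j$-tuple $t$ of
distinct elements of $[n]$, subject to three conditions. First, their joint
law is invariant under permutations of $[n]$. Second, for every $I$, the
variables indexed within $I$ are jointly independent of $U_{[n]\setminus I}$.
Third, for every $(j+1)$-tuple $t$ of distinct indices, the referee accepts
with probability one when it is given the questions $U_{t_i}$, the tags
$\sigma_{t_i}$ and the functions $y_{t|e,\rho}$. Here $t|e$ is the subtuple of
$t$ in the positions~$e$.

So solutions must be multilinear, while the strategies in the definition
of $\delta(G)$ need not be. This is what allows the following lemma to be
iterated without any test of multilinearity.

\begin{lemma}
\label{lem:halve}
Let $G$ be an oracle game of dimension $j$ and order $2h$, with $p$ oracles,
$q$ queries and question set $B$. There is an oracle game $G^+$ of dimension
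$j+1$ and order $h$, with $p+q$ oracles, $q(2^h+1)$ queries, question set
$B\times V^h$ and the same set of tags, such that:

$(i)$ Every solution of $G$ on $[n]$ yields a solution of $G^+$ on $[n]$ with
the same tags. The new forms at a tuple $t$ are functions of the inputs, tags
and old forms indexed within~$t$.

$(ii)$ $\delta(G^+)\geq\delta(G)/(q2^h)$.
\end{lemma}

\begin{pf}
For $v\in V^h$ and $J\subset[h]$, let $v[J]$ be obtained from $v$ by setting
to zero the coordinates outside $J$. For a multilinear form $R:V^h\to\F$,
summing over one coordinate at a time gives,
\begin{equation}
\sum_{J\subset[h]}R(z+v[J])=R(v),\quad\mbox{for all}\ z,v\in V^h.
\label{eq:correct}
\end{equation}

In $G^+$ the questions are $(U_i,z_i)$, $i\in[j+2]$, and we write $z=z_{j+2}$.
The player of each $(j+1)$-element set returns $q$ {\em rows} and $p$
{\em columns}, all of them functions $V^h\to\F$. The referee uses only the rows
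$R_1,\ldots,R_q$ of the player $[j+1]$ and, for each $j$-element set
$e\subset[j+1]$, the columns $C_{e,1},\ldots,C_{e,p}$ of the player
$e\cup\{j+2\}$. From $U_1,\ldots,U_{j+1}$ and $\sigma_1,\ldots,\sigma_{j+1}$
it computes the points of $G$, and it splits them as
$v_\alpha=(v'_\alpha,v''_\alpha)\in V^h\times V^h$. It accepts if,
\begin{equation}
R_\alpha(z)=C_{e_\alpha,\rho_\alpha}(v'_\alpha),
\quad\mbox{for all}\ \alpha\in[q],
\label{eq:cross}
\end{equation}
and if, in addition, the referee of $G$ accepts when given the bits,
\begin{equation}
\sum_{J\subset[h]}R_\alpha\big(z+v''_\alpha[J]\big),\quad\alpha\in[q].
\label{eq:bits}
\end{equation}
This takes $q(2^h+1)$ queries.

$(i)$ Adjoin to a solution of $G$ i.i.d.\ uniform variables $z_i\in V^h$,
independent of everything else. To a $(j+1)$-tuple $t$ assign the rows and
columns,
$$y_{t|e_\alpha,\rho_\alpha}(v'_\alpha,\,\cdot\,),\quad\alpha\in[q],
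\qquad\mbox{and}\qquad
y_{(t_1,\ldots,t_j),\rho}(\,\cdot\,,z_{t_{j+1}}),\quad\rho\in[p],$$
where the $v_\alpha$ are computed from the inputs and tags along $t$.
These forms are multilinear. They are obtained by a fixed rule from variables
indexed within $t$, so the first two conditions for a solution are inherited.
On a $(j+2)$-tuple $t$, both sides of~(\ref{eq:cross}) equal
$y_{t|e_\alpha,\rho_\alpha}(v'_\alpha,z_{t_{j+2}})$. By~(\ref{eq:correct}), the
bits~(\ref{eq:bits}) equal $y_{t|e_\alpha,\rho_\alpha}(v_\alpha)$, and the
referee of $G$ accepts these.

$(ii)$ Take a deterministic strategy for $G^+$ with rejection probability
$\delta$. We construct a strategy for $G$ whose shared randomness consists of
$z_1,\ldots,z_{j+1}$, $U_{j+2}$ and $z$. The $i$th tag is the one returned in
$G^+$ on the question $(U_i,z_i)$. For $\zeta\in V^h$, let $C^\zeta_{e,\rho}$
be the column that the player $e\cup\{j+2\}$ returns when $z$ is replaced by
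$\zeta$ and all else is unchanged. The player $e$ of $G$ can compute it for
every $\zeta$, and returns the functions,
$$y_{e,\rho}(v',v'')=\sum_{J\subset[h]}C^{\,z+v''[J]}_{e,\rho}(v'),
\quad\rho\in[p].$$

Neither the points $v_\alpha$ nor the rows $R_\alpha$ depend on $z$. Therefore,
for each $\alpha$ and $J$, replacing $z$ by $z+v''_\alpha[J]$ preserves the
joint law of the questions of $G^+$. By the union bound, with probability at
least $1-q2^h\delta$ the referee of $G^+$ accepts all these shifted question
vectors, and they include the original one. On this event, (\ref{eq:cross})
holds for each of them, so that,
$$y_{e_\alpha,\rho_\alpha}(v_\alpha)
=\sum_{J\subset[h]}R_\alpha\big(z+v''_\alpha[J]\big),\quad\alpha\in[q].$$
These are the bits~(\ref{eq:bits}) for the original questions, so the referee
of $G$ accepts. Hence $\delta(G)\leq q2^h\delta$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:lower}]
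Let $m=2^{d-1}$, $\ell=\lceil n^{1/m}\rceil$ and $S=[\ell]^m$. Identify each
$\sigma\in S$ with the point of $V^m$ whose coordinates are the corresponding
standard basis vectors. Then every function $S\to\F$ extends uniquely to a
multilinear form on $V^m$.

Let $G_1$ be the following oracle game of dimension one and order $m$, with one
oracle and two queries. The question set is $\F^w$ with $w=4m\ell+4$, and the
referee accepts if,
$$\sigma_1\neq\sigma_2\quad\mbox{and}\quad
y_1(\sigma_2)+y_2(\sigma_1)=\langle U_1,U_2\rangle.$$
We apply Lemma~\ref{lem:boxes} to the complete graph on $S$. In this case
$Z_2$ is twice the indicator of acceptance. Since $|S|\leq2^{m\ell}$,
part~$(ii)$ shows that every strategy is accepted with probability at most
$\frac12+|S|^22^{-w/2}\leq\frac34$. Part~$(i)$, with $y_i(\sigma_i)=0$ and each
$y_i$ extended multilinearly, gives a solution on $\ell^m\geq n$ indices with
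distinct tags. We restrict it to~$[n]$.

Applying Lemma~\ref{lem:halve} $d-1$ times produces a game $G_d$ of dimension
$d$ and order one, together with a solution on $[n]$. The numbers of oracles
and queries, and the losses in Lemma~\ref{lem:halve}$(ii)$, do not depend on
$\ell$. So $G_d$ has $p_d$ oracles and $\delta(G_d)\geq\delta_d>0$, where $p_d$
and $\delta_d$ depend only on $d$. Its questions have at most $(5m+4)\ell$
bits. Each form in the solution is now a linear form on $V$, and is described
by $\ell$ bits.

Next we write the solution as a $d$-array. The entry $X_{\{i\}}$ records the
tag $\sigma_i$. For $|e|=d$, the entry $X_e$ records the forms $y_{t,\rho}$
for the $d!$ orderings $t$ of $e$, each ordering being labelled by the relative
order of its tags in a fixed linear order on $S$. (For $d=1$, the same entry
records both.) All other entries are constant. This array is exchangeable and
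non-signalling. Each entry and each input has at most $C\ell$ bits, where
$C=5m+4+d!\,p_d$. With $c_d=(2C)^{-m}$, we have,
$$C\ell\leq2Cn^{1/m}\leq\log|A|\leq\log_2|A|,$$
so the entries can be encoded in $A$, and there are at most $|A|$ possible
inputs.

A fixed decoding rule recovers $\sigma_i$ from $X_{\{i\}}$, and the forms at a
tuple $t$ from the entries indexed within $t$. Extend this rule arbitrarily to
all possible values of those entries. Choose
$\kappa=\lfloor k/(d+1)\rfloor$ disjoint $(d+1)$-tuples in $[k]$, and let $E$ be
the event that the referee of $G_d$ accepts the decoded answers on all of them.
For our array, $E$ has probability one.

Now consider a local law. Given all the $\xi_s$, the decoded answers on any one
of the tuples form a strategy for $G_d$. Given $\xi_\emptyset$ alone, the
$\kappa$ tuples involve disjoint sets of independent variables. It follows that
$M_{k,f}(E)\leq(1-\delta_d)^\kappa$. This proves the total variation bound, and
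by data processing the relative entropy is at least
$-\log M_{k,f}(E)\geq\kappa\delta_d$.
\end{pf}

Let $n_d(k,a,\epsilon)$ be the least $n>k$ such that, for every exchangeable
non-signalling $d$-array on $[n]$ with $|A|=a$ and with any finite input
alphabet, some local law has $D(P_{W_{[k]}}\|M_{k,f})\leq\epsilon$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} together give:

\begin{corollary}[Sharp threshold]
For all $k>d\geq1$, $a\geq2$ and $0<\epsilon<\delta_d\lfloor k/(d+1)\rfloor$:
$$c_d(\log a)^{2^{d-1}}\leq n_d(k,a,\epsilon)
\leq k+1+\Big(\frac{3d\,k^{d+1}}{\epsilon}\Big)^{2^{d-1}}(\log a)^{2^{d-1}}.$$
\end{corollary}

In particular, for fixed $k>d$, no bound of the form $Cn^{-\gamma}\log|A|$ can
hold in Theorem~\ref{thm:upper} with $\gamma>1/2^{d-1}$.

\subsection{Games with overlapping questions}

In a {\em $d$-dimensional game} with $k$ questions, $U_1,\ldots,U_k$ are drawn
independently and uniformly from a finite set $B$. For each $e\in\clE([k])$, a
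player who sees only $U_e$ returns an answer in $A$. The payoff is a
$\{0,1\}$-valued function of the questions and answers, given as a table. The
{\em value} of the game is the largest expected payoff, and its {\em size} is
$N=\max\{|A|,|B|,2\}$. For $d=1$ these are the free games of~\cite{AIM}, and
the next theorem is due to its authors. For $k=d+1$, they include the games in
which each player sees all the questions but one.

We use the exponential time hypothesis in the following form, which is
equivalent to the usual one~\cite{IPZ}: No deterministic algorithm decides the
satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$.

\begin{theorem}[Complexity of approximating the value]
\label{thm:games}
Fix $d\geq1$.

$(i)$ For fixed $k>d$ and $\epsilon>0$, the value of a $d$-dimensional game
with $k$ questions and size $N$ can be computed to within $\epsilon$ in
deterministic time $\exp\big(O((\log N)^{2^d})\big)$.

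$(ii)$ Assume the exponential time hypothesis. There is an $\epsilon>0$,
depending only on $d$, such that for $k=d+1$ this cannot be done in
deterministic time $\exp\big(O((\log N)^\gamma)\big)$ for any $\gamma<2^d$.
\end{theorem}

\begin{pf}
$(i)$ As in~\cite{AIM}, we replace the players one at a time by best responses
to a sample. Let $L=\log_2N$. We work with games $\Gamma$ whose players are
indexed by a family of subsets of $[k]$ that have size at most $d$. The family
contains $\emptyset$ and is closed under taking subsets, and the answer of
player $e$ has $O(L^{2^{d-|e|}})$ bits. The given game is of this kind, once a
dummy player $\emptyset$ is added.

Let $x\neq\emptyset$ be a player of largest size. Let ${\bf u}=(u^1,\ldots,u^T)$
be a list of possible values of $U_{[k]\setminus x}$. We define a game
$\Gamma_{\bf u}$ without the player $x$. Every other player answers as before.
In addition, for each player $e\not\subset x$, the player $e\cap x$ reports $T$
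answers on behalf of $e$, one for each question vector $(U_x,u^t)$. Note that
$e\cap x\neq x$ and $|e\cap x|<|e|$. Using these reports and the answers of the
players $e\subsetneq x$, the referee selects the first answer for $x$ that
maximises the average payoff over the $T$ question vectors. It then awards the
payoff of $\Gamma$.

Under any strategy the selected answer depends only on $U_x$, so the value of
$\Gamma_{\bf u}$ is at most that of $\Gamma$. Conversely, suppose the players
follow an optimal strategy for $\Gamma$ and report truthfully, and let the
$u^t$ be i.i.d.\ and uniform. If the answer of $x$ has at most $L_x\geq1$ bits,
then by Hoeffding's inequality and the union bound, for each value of $U_x$ the
selection loses $O(\sqrt{L_x/T})$ in expectation. So we can take
$T=O(L^{2^{d-|x|}})$ such that, for some ${\bf u}$, the value of
$\Gamma_{\bf u}$ is within $\epsilon/k^d$ of that of~$\Gamma$.

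The reports on behalf of $e$ have $O(L^{2^{d-|x|}+2^{d-|e|}})$ bits. Since
$|x|\geq|e|>|e\cap x|$, this is $O(L^{2^{d-|e\cap x|}})$, so $\Gamma_{\bf u}$ is
again a game of the kind considered. We recurse over all lists ${\bf u}$ and
return the largest value found. After at most $k^d$ steps only the player
$\emptyset$ remains, and exhaustive search gives the value. Each step has at
most $N^{kT}=\exp(O(L^{1+2^{d-1}}))$ branches, and each payoff table can be
computed in time $\exp(O(L^{2^d}))$. This gives the stated running time.

$(ii)$ By Dinur's PCP theorem~\cite{dinur}, there is a $\delta_0>0$ and a
polynomial-time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with
at most $s'=s(\log s)^{O(1)}$ variables and clauses, with the following
property. Satisfiable formulas are sent to satisfiable ones, and unsatisfiable
formulas are sent to formulas in which every assignment violates at least a
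fraction $\delta_0$ of the clauses.

Let $m=2^d$ and $\ell=\lceil(s')^{1/m}\rceil$, and identify the variables of
the new formula with distinct points of $[\ell]^m\subset V^m$, as above.
Consider the oracle game $G_0$ of dimension zero and order $m$, with one oracle
and a single possible tag, whose question is a random clause. The referee reads
the oracle at the variables of the clause, and accepts if the clause is
satisfied. Apply Lemma~\ref{lem:halve} $d$ times, and then require the players
to answer with linear forms. The result is a $d$-dimensional game with $d+1$
questions and size $N=2^{O(\ell)}$, whose table can be computed in time
$2^{O(\ell)}$.

If the formula is satisfiable, the multilinear extension of a satisfying
assignment gives a solution of $G_0$ whose form is deterministic. By
Lemma~\ref{lem:halve}$(i)$, the final game has a solution in which the forms at
each tuple are functions of the inputs on that tuple. So its value is one. If
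the formula is unsatisfiable, then $\delta(G_0)\geq\delta_0$. By
Lemma~\ref{lem:halve}$(ii)$, the value is then at most $1-\delta$, for some
$\delta>0$ that depends only on $d$. An algorithm with error
$\epsilon=\delta/3$ and exponent $\gamma<2^d$ would therefore decide
satisfiability in time $\exp(O(\ell^{\max\{\gamma,1\}}))=2^{o(s)}$.
\end{pf}

\end{document}
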